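# POST-TRAINING AND CONVERGENCE IN GENERATIVE MODELS FOR TEXT: A WORST-CASE SQUARE-ROOT LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Do two language models that agree after pre-training still agree once both are tuned on the same reward? A recent proposal measures agreement by the survival length, the number of identical tokens that two independently trained models generate under maximal coupling. We determine how far exact KL-regularised post-training can reduce it, for held-out prompts of uniformly random length. If all next-token log-probabilities are within ε of the teacher's, the survival length is at least of order 1/ε before post-training, and we prove that it remains at least of order 1/√ε under every reward. The exponent is optimal, even for distinct base models that are arbitrarily close to each other. We then solve the case of Markov chains fitted to add-one smoothed Poisson counts from a homogeneous teacher, with λ observations per transition and a diverging vocabulary. For every λ and every KL budget κ per token, we find the exact range of one-token agreement that a data-independent reward can produce. As λ grows, the worst-case survival length is asymptotic to $(9\lambda/8\kappa)^{1/4}$, against $\sqrt{\pi\lambda}$ before post-training. The extremal rewards need long responses. A simple majority verifier, without a KL budget, gives a disagreement rate with the same exponent on short ones.

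## 1 INTRODUCTION

Can a shared objective drive two nearly identical language models apart? Following Kadkhodaie et al. (2024), agreement between models trained on disjoint data has become a working definition of generalisation. Anonymous (2026) carried this definition over to text. They sample two models token by token under maximal coupling and record the probability $S(t)$ that the first $t$ tokens match. For Markov chains on $V$ tokens, estimated from $n=\lambda V^2$ transitions of a homogeneous teacher, they compute the decay rate of $S(t)$ in a Poisson model of the counts. At large λ their formula corresponds to a survival length $L\sim\sqrt{\pi\lambda}$.

They leave open whether post-training increases convergence, through the common objective, or decreases it, by amplifying differences between the base models. We show that both can happen and identify the worst case. We prove three groups of results.

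- **A square-root law.** For arbitrary autoregressive models, uniform log-probability accuracy ε guarantees a survival length of order at least $\varepsilon^{-1/2}$ under every reward. A construction for Markov chains shows that the exponent cannot be improved, see sections 2 and 3.
- **Sharp asymptotics for the homogeneous teacher.** For smoothed Poisson counts and $V\to\infty$, we find the exact worst-case one-token agreement under a KL budget κ. Guaranteeing a large survival length $L$ under all such rewards takes $n\sim\frac89\kappa V^2L^4$ transitions, against $V^2L^2/\pi$ without post-training, see section 4.1.
- **The role of repetition.** In the same model, on responses no longer than the vocabulary size, rewards that allow only boundedly many repeats of each transition preserve the $\sqrt\lambda$ law. A majority verifier destroys it, see section 4.2.

### Further related work

**KL-regularised post-training** The optimum of the KL-regularised objective is an exponential tilt of the base model (Korbak et al., 2022). Mroueh (2024) bounds the reward gained for a given KL budget. We apply the same type of variational bound to the model's own estimation error. Cohen et al. (2024) show that an agent regularised towards an imitator can pay a one-off price to switch to behaviour that the demonstrator never shows. Our construction also has a one-off switch, and uses the prospect of switching to prescribe predictions at almost every position. Empirically, Karouzos et al. (2026) study the loss of output diversity in post-training, while Lu et al. (2026) find that similar checkpoints can diverge under the same update.

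**Coupling inequalities** For two fixed laws on $t$ tokens, $1-S(t)$ is their adapted total variation distance, up to normalisation. Beiglböck & Zona (2025) prove the sharp bound $1-S(t)\le\sqrt{t\,\mathrm{KL}/2}$. We need a different sharp inequality, for two independent copies of a random model. Its proof adapts the classical quantile argument for the mean difference of two independent variables (Plackett, 1947).

## 2 CONVERGENCE AFTER POST-TRAINING

**Method: tuning on a shared reward** Let $\mathcal V=[V]$ with $V\ge2$. The teacher $P^\star$ and all base models are strictly positive laws on responses $x\in\mathcal V^N$. Two independent training runs produce i.i.d. random models $P$ and $P'$. Markov chains start from a fixed token $x_0$ and are identified with their transition matrices; $P_i$ denotes row $i$.

A reward is a function $r:\mathcal V^N\to[-\infty,\infty)$ that is finite somewhere. It may depend on the teacher and the learning algorithm, but *it is fixed before the training sets are drawn*. Post-training replaces $P$ by the maximiser of $\mathbb E_\mu r-\mathrm{KL}(\mu\|P)$, namely

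$$P_r(x)=\frac{P(x)e^{r(x)}}{\mathbb E_P\,e^{r}}. \tag{1}$$

The tuned teacher $P_r^\star$ is what perfect pre-training would have given. We define the *cost* and the *excess test loss* per token by

$$\kappa_r=\frac1N\,\mathbb E\,\mathrm{KL}(P_r\|P),\qquad \Delta_r=\frac1N\,\mathbb E\,\mathrm{KL}(P^\star_r\|P_r). \tag{2}$$

**The survival probability** Draw a held-out response from $P_r^\star$ and keep its first $j$ tokens as the prompt $h$, with $j$ uniform on $\{0,\dots,N-1\}$. Continue $h$ with both tuned models under token-by-token maximal coupling. The probability of no disagreement within $t$ tokens is

$$S_r(t)=\mathbb E\sum_{y\in\mathcal V^{t'}}\prod_{l=1}^{t'}\min\big\{P_r(y_l\mid hy_{<l}),\,P'_r(y_l\mid hy_{<l})\big\},\qquad t'=\min(t,N-j). \tag{3}$$

Reaching the end of the response counts as survival, a convention that affects $S_r(t)$ by at most $t/N$. Along a sequence of rewards with $N\to\infty$, the **survival length** is $L=\sum_{t\ge1}\liminf S_r(t)$.

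For $r=0$ this is the protocol of Anonymous (2026), averaged over prompt lengths. The average matters, because a reward can concentrate disagreement at one position. For example, suppose it accepts only two long constant strings. Two chains that rank the corresponding self-transitions differently then disagree on the first token with probability close to one, however close they are.

**Results** Let $U$ be uniform on $[-1,1]$, and put

$$d(\Delta)=\inf_{0<z<1}\frac{1-\exp\big(-\Delta+\mathbb E\log(1+zU)\big)}{z},\qquad \omega(\Delta)=\sqrt{2\Delta/3}+2\Delta. \tag{4}$$

Both functions are asymptotic to $\sqrt{2\Delta/3}$ as $\Delta\to0$.

**Theorem 2.1** (Test loss controls survival)**.** *For every teacher, learning algorithm and reward with $\Delta_r<\infty$,*

$$1-S_r(1)\le d(\Delta_r),\qquad S_r(t)\ge e^{-t\,\omega(\Delta_r)}\quad\text{for all }t\ge1. \tag{5}$$

The proof is in section A. Theorem 4.1 shows that the first bound is asymptotically attained by post-trained Markov chains.

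## 3 CONVERGENCE VERSUS ACCURACY: A SQUARE-ROOT LAW

On the support of $e^r$, the ratio $P_r/P_r^\star$ is a constant multiple of $P/P^\star$. This gives the standard identity for Gibbs measures

$$\mathrm{KL}(P^\star_r\|P_r)+\mathrm{KL}(P_r\|P^\star_r)=\mathbb E_{P_r}\log\frac{P}{P^\star}+\mathbb E_{P^\star_r}\log\frac{P^\star}{P}. \tag{6}$$

Without a reward, errors of size ε in the log-probabilities cancel to first order on the right, and the loss is $O(\varepsilon^2)$. A reward can remove the cancellation.

**Theorem 3.1** (Square-root law)**.** *Let $0<\varepsilon<1$.*

*(i) Suppose that almost surely $|\log P(v\mid h)-\log P^\star(v\mid h)|\le\varepsilon$ for all histories $h$ and tokens $v$. Then $S_0(t)\ge e^{-\varepsilon t}$, and every reward satisfies*

$$S_r(t)\ge\exp\Big[-t\Big(\sqrt{4\varepsilon/3}+4\varepsilon\Big)\Big].$$

*(ii) Let $P^\star$ be a Markov chain with entries in $(0,\frac12]$. Let $\mathcal G$ be any finite set of positive transition matrices with $\mathrm{d_{TV}}(G_i,P^\star_i)\ge\varepsilon$ for all $G\in\mathcal G$ and all $i$. There is a single sequence of rewards, with $N\to\infty$ and $\mathrm{d_{TV}}(P^\star_r,P^\star)\to0$, under which every pair of distinct base models in $\mathcal G$ satisfies*

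$$\limsup S_r(t)\le\big(1-\tfrac{3}{16}\sqrt\varepsilon\big)^t\quad\text{for all }t\ge1.$$

For (i), both base next-token laws dominate $e^{-\varepsilon}P^\star(\cdot\mid h)$, which bounds $S_0$. Equation (6) gives $\Delta_r\le2\varepsilon$, and theorem 2.1 applies. Part (ii) is proved in section B.5. For a homogeneous teacher, chains with entries $(1\pm2\varepsilon)/V$ satisfy both hypotheses up to a constant factor when ε is small, so the exponents match.

**Discussion** Part (ii) does not involve the distance between the two base models. They may have an arbitrarily large survival length, and still separate after $O(\varepsilon^{-1/2})$ tokens once tuned. Their error relative to the teacher sets the worst case. The reward also leaves the teacher asymptotically unchanged, so the prompts are ordinary held-out text.

**Steering many models with one reward** Our main construction lets a single reward prescribe different predictions to each of finitely many base models.

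**Proposition 3.2** (Steering)**.** *Let $P^\star$ be a positive transition matrix, $\mathcal G$ a finite set of positive transition matrices, and $\gamma,c>0$. Attach to each $G\in\mathcal G$ a transition matrix $\nu^G$, and a sequence of targets $q^{G,1},q^{G,2},\dots$ taken from a finite set of positive transition matrices. Suppose that for all $G,i,l$,*

$$\sum_j\nu^G_{ij}\log\frac{G_{ij}}{P^\star_{ij}}>\gamma,\qquad \mathrm{KL}(\nu^G_i\|P^\star_i)<c, \tag{7}$$

$$\mathrm{KL}(P^\star_i\|q^{G,l}_i)<\gamma+\mathrm{KL}(P^\star_i\|G_i). \tag{8}$$

*Then there are rewards $r=r_B$ on responses of length $N=B(B+\lceil\sqrt B\rceil)$ such that, as $B\to\infty$:*

*(a) $\mathrm{d_{TV}}(P^\star_r,P^\star)\to0$.*

*(b) $\limsup N^{-1}\mathrm{KL}(G_r\|G)\le c-\gamma$ for every $G\in\mathcal G$.*

*(c) Fix $t$. Outside a set of held-out prompts $h$ of vanishing probability,*

$$G_r(v\mid h')=q^{G,l}_{iv}+o(1)$$

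*uniformly in $h$, $G$, $v$ and all extensions $h'$ of $h$ by fewer than $t$ tokens. Here $i$ is the last token of $h'$ and $l=1+(|h'|\bmod B)$.*

The idea is as follows. By (7), model $G$ overestimates the probability of text typical of $\nu^G$. A bet on such text that is fair under the teacher therefore gains γ nats per token under $G$. The reward offers this bet for the remainder of the response, but only after an entry block written according to $q^G$. Postponing entry by one block forfeits $\gamma B$ nats. After a held-out prompt, the tuned model therefore behaves as if the current block were its entry block, provided that the prompt is not too unlikely under $q^G$. This proviso is (8). The reward learns which model is writing from a final stretch of free text. Section B gives the proof.

## 4 POST-TRAINING A MARKOV CHAIN

### 4.1 THE EXACT WORST CASE UNDER A KL BUDGET

**Case study: homogeneous teacher** Let $P^\star_{ij}=1/V$. Like Anonymous (2026), we take the counts $M_{ij}$ to be i.i.d. Poisson with mean $\lambda=n/V^2$. We add one to each count, which keeps the test loss finite, and normalise the rows exactly:

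$$P_{ij}=\frac{M_{ij}+1}{\sum_k(M_{ik}+1)}. \tag{9}$$

Put $W_{ij}=(M_{ij}+1)/(\lambda+1)$, and let $W,W'$ be independent with this law. Without post-training, $S_0(t)\to(1-\delta_{\rm base})^t$ as $V\to\infty$, where

$$\delta_{\rm base}=\tfrac12\mathbb E|W-W'|=\frac{\lambda}{\lambda+1}\,e^{-2\lambda}\big[I_0(2\lambda)+I_1(2\lambda)\big]\underset{\lambda\to\infty}{\sim}\frac1{\sqrt{\pi\lambda}}.$$

Up to the smoothing factor, this is the Bessel-function formula of Anonymous (2026, theorem 4.1); see section C.1.

Fix a budget $\kappa>0$. Call a sequence of rewards $r=r_V$ *admissible* if its response lengths tend to infinity and $\kappa_r\le\kappa$ for all large $V$. Define

$$\phi(s)=\log\mathbb E\,W^s,\qquad \Delta_\star=\min_{s>1}\frac{\kappa+\phi(s)}{s-1}-\phi'(0). \tag{10}$$

**Theorem 4.1** (Survival after post-training)**.** *Fix $\lambda,\kappa>0$ in the model (9), and let $V\to\infty$.*

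*(i) Every admissible sequence satisfies $\limsup\Delta_r\le\Delta_\star$, and hence*

$$\liminf S_r(1)\ge1-d(\Delta_\star),\qquad \liminf S_r(t)\ge e^{-t\,\omega(\Delta_\star)}.$$

*(ii) For every $\delta\in[0,d(\Delta_\star)]$, some admissible sequence has $\mathrm{d_{TV}}(P^\star_r,P^\star)\to0$ and $S_r(t)\to(1-\delta)^t$ for all $t\ge1$.*

*(iii) The infimum $L_{\min}(\lambda,\kappa)$ of the survival length over admissible sequences satisfies*

$$L_{\min}(\lambda,\kappa)\sim\Big(\frac{9\lambda}{8\kappa}\Big)^{1/4}\qquad\text{as }\lambda\to\infty\text{ with }\kappa\text{ fixed}. \tag{11}$$

We prove the theorem in section C. The possible limits of the one-token agreement thus form exactly the interval $[1-d(\Delta_\star),1]$. At one end the tuned models converge perfectly. At the other, any fixed positive budget halves the exponent of the survival length.

### 4.2 SHORT RESPONSES AND REPETITION

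The rewards of theorem 4.1(ii) are elaborate. The following one is elementary. Let $V$ be even, split the vocabulary into equal groups labelled by $u_i=\pm1$, and fix two distinct tokens $a_+,a_-$. For odd $m$ and $N=2m+1$, read the first $m$ tokens as votes, with majority $\sigma=\operatorname{sign}\sum_{l\le m}u_{x_l}$. The **majority verifier** gives reward $0$ if all remaining tokens equal $a_\sigma$, and $-\infty$ otherwise.

**Proposition 4.2.** *Consider the model (9).*

*(i) Suppose that $N\le V$, and that $r(x)=-\infty$ whenever some transition occurs more than $m$ times in $x_0x$. Then $\Delta_r\le(m+3)/(2\lambda)$, whatever the cost of $r$.*

*(ii) There are absolute constants $c_0,C_0,m_0>0$ such that, for odd $m$ with $m_0\le m\le\sqrt\lambda$, all $1\le t\le\sqrt m$ and all sufficiently large even $V$, the majority verifier satisfies*

$$c_0\,t\sqrt{m/\lambda}\le1-S_r(t)\le C_0\,t\sqrt{m/\lambda}.$$

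The proof is in section D. At $m\approx\sqrt\lambda$, a constant fraction of coupled runs separate within $\lambda^{1/4}$ tokens. For the base models this fraction is $O(\lambda^{-1/4})$.

Repetition multiplies one estimation error by $m$. The resulting preference is then spread over $m$ votes, each of influence about $m^{-1/2}$. This second step is the familiar $\sqrt m$ variation of a bounded martingale (Mertens & Zamir, 1977). The verifier's cost grows like $\log V$, so it is not admissible in the sense of section 4.1.

## 5 CONCLUDING PERSPECTIVES

Agreement between base models need not survive a shared reward. Uniform accuracy does give a guarantee, at the price of a square root. For smoothed counts from the homogeneous teacher, we computed the worst case exactly for one token at every λ, and to leading order at large λ for the survival length.

These results concern the exact optimum (1) and worst-case rewards. The extremal rewards use very long responses, and the held-out prompts on which we evaluate them need not be typical outputs of the tuned models. It would be useful to find the shortest response length at which (11) holds, and to measure whether rewards used in practice amplify disagreement between transformers in the way the majority verifier does.

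## A PROOF OF THEOREM 2.1

### A.1 TWO INEQUALITIES FOR INDEPENDENT COPIES

**Lemma A.1.** *Let $Y,Y'>0$ be i.i.d., with $Y$ and $\log Y$ integrable. For $0<z\le1$, put $J(z)=\mathbb E[(1+zU)\log(1+zU)]$. Then*

$$(1-z)\,\mathbb EY+z\,\mathbb E\min(Y,Y')\ge\exp\big(\mathbb E\log Y+\mathbb E\log(1+zU)\big), \tag{A.1}$$

$$(1-z)\,\mathbb E\log Y+z\,\mathbb E\log\max(Y,Y')\le J(z)+\mathbb EY-1. \tag{A.2}$$

*Both inequalities remain true if $Y,Y'$ are only conditionally i.i.d.*

*Proof.* The maximum of two independent copies of $U$ has density $1+u$ with respect to the law of $U$. Write $Y=y(U)$ with $y$ non-increasing. The left side of (A.1) is then $\mathbb E[(1+zU)y(U)]$, and Jensen's inequality gives (A.1).

Now write $Y=y(U)$ with $y$ non-decreasing. The left side of (A.2) is $\mathbb E[(1+zU)\log y(U)]$. Apply $a\log y\le a\log a+y-a$ with $a=1+zU$.

In the conditional case, average the inequalities, using convexity of the exponential for (A.1). □

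### A.2 COMPLETION OF THE PROOF

Draw $x\sim P_r^\star$, set $Y_l=P_r(x_l\mid x_{<l})/P^\star_r(x_l\mid x_{<l})$, and define $Y_l'$ from $P'$ in the same way. Write $Y,Y'$ for their values at a uniform position $l\in[N]$. Given $x$ and $l$, these are i.i.d. The three tuned laws have the same support, so $\mathbb EY=1$. By the chain rule, $\mathbb E\log Y=-\Delta$, where $\Delta=\Delta_r$. A change of measure in (3) gives

$$S_r(t)=\mathbb E\prod_{l=j+1}^{\min(j+t,N)}\min(Y_l,Y_l'). \tag{A.3}$$

In particular $S_r(1)=\mathbb E\min(Y,Y')$, and rearranging (A.1) gives $1-S_r(1)\le d(\Delta)$.

Each position $l$ occurs in (A.3) for at most $t$ values of $j$, and $\mathbb E\log\min(Y_l,Y_l')\le\mathbb E\log Y_l\le0$. Jensen's inequality therefore gives $S_r(t)\ge\exp(t\,\mathbb E\log\min(Y,Y'))$. By (A.2),

$$-\mathbb E\log\min(Y,Y')=2\Delta+\mathbb E\log\max(Y,Y')\le\Delta+\frac{\Delta+J(z)}z. \tag{A.4}$$

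We have $J(z)=\sum_{k\ge1}z^{2k}/[(2k-1)2k(2k+1)]$ and $J(1)=\log2-\frac12$. Hence $J(z)\le z^2/6+z^4/36$.

If $0<\Delta\le\frac16$, the choice $z=\sqrt{6\Delta}$ bounds (A.4) by $\sqrt{2\Delta/3}+7\Delta/6$. If $\Delta>\frac16$, the choice $z=1$ bounds it by $2\Delta+\frac13$. Both bounds are at most $\omega(\Delta)$. For $\Delta=0$, let $z\to0$. □

### A.3 THE EXTREMAL LAW

For $0<z<1$, define

$$Y_z=\frac{z}{\operatorname{artanh}z}\cdot\frac1{1+zU},\qquad \Delta_z=-\mathbb E\log Y_z.$$

Then $\mathbb EY_z=1$. Since $(1+zU)Y_z$ is constant, (A.1) is an equality at this $z$, which gives

$$\delta_z:=1-\mathbb E\min(Y_z,Y_z')=\frac1z-\frac1{\operatorname{artanh}z}.$$

As (A.1) also holds for $Y_z$ at every other parameter value, the infimum in (4) is attained and

$$d(\Delta_z)=\delta_z. \tag{A.5}$$

The pair $(\Delta_z,\delta_z)$ is continuous in $z$ and tends to $(\infty,1)$ as $z\to1$. As $z\to0$, we have $\Delta_z\sim z^2/6$ and $\delta_z\sim z/3$; we set both to zero at $z=0$. It follows that $d<1$ and that $d(\Delta)\sim\sqrt{2\Delta/3}$ as $\Delta\to0$. By (4), $d$ is non-decreasing and concave, hence continuous on $(0,\infty)$.

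## B CONSTRUCTION OF THE STEERING REWARD

Let $p>0$ be a lower bound on all entries of $P^\star$, of the matrices in $\mathcal G$ and of the targets. Put $b=\lceil\sqrt B\rceil$ and take $B$ large. Implicit constants do not depend on $B$. For a string $y$, write $G(y\mid i)$ for its probability after token $i$, and $G(y)=G(y\mid x_0)$. Similarly, $q^G(y\mid i)$ is its probability when the $l$-th transition uses $q^{G,l}$.

### B.1 A BET THAT EVERY MODEL EXPECTS TO WIN

Let $A_G$ be the set of strings $y\in\mathcal V^{B-b}$ with

$$G(y)\ge e^{\gamma(B-b)}P^\star(y)\qquad\text{and}\qquad \nu^G(y)\le e^{cB}P^\star(y).$$

Under $\nu^G$, the two log-ratios are sums of bounded increments whose conditional means obey (7). Azuma's inequality gives $\nu^G(A_G)\ge\frac12$.

Call the string of $b$ copies of $x_0$ the *marker*. Define a function $f$ on blocks of $B$ tokens. It is zero unless the block consists of the marker followed by some string $y$, in which case it equals

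$$\frac1{|\mathcal G|}\sum_{G\in\mathcal G}\frac{\nu^G(y)}{P^\star(y)}\mathbf 1\{y\in A_G\}.$$

For every preceding token $i$ and every $G\in\mathcal G$,

$$0\le f\le e^{cB},\qquad \mathbb E_{P^\star}[f\mid i]\le1,\qquad \mathbb E_G[f\mid i]\ge\Gamma:=\frac{p^{b}e^{\gamma(B-b)}}{2|\mathcal G|}=e^{\gamma B-O(\sqrt B)}. \tag{B.1}$$

For a fixed $G$, let $F_m(i)$ be the expectation under $G$ of the product of $f$ over $m$ consecutive blocks following token $i$. Then $F_m=\mathcal T^m\mathbf 1$ for a non-negative matrix $\mathcal T$ with $\mathcal T\mathbf 1\ge\Gamma\mathbf 1$. Also, $i$ enters $F_m(i)$ only through the first transition. Consequently

$$F_{m+1}\ge\Gamma F_m\ \text{ entrywise},\qquad \min_iF_m(i)\ge p\max_iF_m(i). \tag{B.2}$$

### B.2 THE REWARD

Split the first $B^2$ tokens into blocks $y^1,\dots,y^B$, and let $i_k$ be the token preceding block $k$. With $\zeta=p^B/B^2$, define

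$$w_G=1+\zeta\sum_{k=1}^B\frac{q^G(y^k\mid i_k)}{G(y^k\mid i_k)}\prod_{k'=k+1}^Bf(y^{k'}). \tag{B.3}$$

Let $\hat G$ be the maximum-likelihood element of $\mathcal G$ for the last $Bb$ transitions of the response, with a fixed rule for ties. The reward is

$$r=\log w_{\hat G}.$$

It is one function of the response, the same for every base model.

For $G\ne G'$, the positive matrix $H_{ij}=(G_{ij}G'_{ij})^{1/2}$ has row sums at most one, and at least one is strictly smaller. All row sums of $H^2$ are therefore below one. Under $G$, starting from token $i$, the probability that $G'$ has at least the likelihood of $G$ is at most $(H^{Bb}\mathbf 1)_i$. So $\hat G\ne G$ has conditional probability $e^{-\Omega(B^{3/2})}$, whatever the first $B^2$ tokens are.

Each ratio in (B.3) lies in $[p^B,p^{-B}]$, so $w_{G'}\le p^{-2B}w_G$. It follows that, uniformly,

$$\mathbb E_G[e^r\mid y^1,\dots,y^B]=(1+o(1))\,w_G. \tag{B.4}$$

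### B.3 PROOF OF (a) AND (b)

We have $e^r\ge1$, and (B.1) gives $\mathbb E_{P^\star}e^r\le1+\zeta Bp^{-B}=1+1/B$. Thus $P^\star_r\ge P^\star/(1+1/B)$ pointwise, which proves (a).

By (B.1), $r\le cB^2+1$. Keeping only the term $k=1$ in (B.3) and using (B.4) gives $\mathbb E_Ge^r\ge(1-o(1))\zeta\Gamma^{B-1}$. Hence

$$\mathrm{KL}(G_r\|G)=\mathbb E_{G_r}r-\log\mathbb E_Ge^r\le(c-\gamma)B^2+O(B^{3/2}),$$

which proves (b).

### B.4 PROOF OF (c)

By (8) and finiteness, there is $\eta\in(0,\gamma/2)$ such that $\sum_vP^\star_{iv}\log(G_{iv}/q^{G,l}_{iv})\le\gamma-2\eta$ for all $G,i,l$. Write the prompt length as $(k-1)B+j$ with $0\le j<B$, and let $y$ be its last $j$ tokens. Call the prompt *good* if:

1. $k\le B-b$ and $b\le j\le B-b$;
2. $y$ does not begin with the marker;
3. $G(y\mid i_k)\le e^{(\gamma-\eta)B}q^G(y\mid i_k)$ for all $G\in\mathcal G$.

Condition 1 fails with probability $O(B^{-1/2})$. Given condition 1, under $P^\star$, condition 2 fails with probability at most $(1-p)^b$. Condition 3 fails with probability $e^{-\Omega(B)}$, by Azuma's inequality. By (a), held-out prompts are good with probability tending to one.

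Fix a good prompt and a model $G$. Let $h'$ extend the prompt by at most $t$ tokens, and let $y'$ be its incomplete block, of length $j'$. Put $\bar F=\max_iF_{B-k}(i)$. We evaluate $\mathbb E_G[w_G\mid h']$ term by term.

*Earlier terms.* Every term of (B.3) with index below $k$ contains the factor $f(y^k)$. It vanishes by condition 2.

*Later terms and the constant.* By (B.2), the term of index $k+m$ contributes at most $\zeta\max_i F_{B-k-m}(i)\le\zeta\bar F\Gamma^{-m}$. Moreover $1\le\zeta\bar F/\Gamma$, because $\bar F\ge\Gamma^b$ and $\zeta=e^{-O(B)}$. Together these contribute at most $3\zeta\bar F/\Gamma$.

*The current term.* With $i$ the last token of $h'$, the term of index $k$ contributes

$$\zeta\,\frac{q^G(y'\mid i_k)}{G(y'\mid i_k)}\,\Phi(h'),\qquad \Phi(h')=\big(q^{G,j'+1}\cdots q^{G,B}F_{B-k}\big)(i).$$

By (B.2) and condition 3, this is at least $\zeta p^{t+1}e^{-(\gamma-\eta)B}\bar F$. It exceeds the sum of all other terms by a factor of at least $e^{\eta B-O(\sqrt B)}$.

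Each $\Phi(h')$ is an average of the entries of the single vector $q^{G,j+t+1}\cdots q^{G,B}F_{B-k}$. Each matrix in this product contracts the range of a vector by a factor of at most $1-p$. The entries therefore differ by at most $(1-p)^{b-t}\bar F$, and they are all at least $p\bar F$. So $\Phi(h')$ is constant in $h'$ up to a factor $1+o(1)$.

For extensions by fewer than $t$ tokens, (B.4) now gives

$$G_r(v\mid h')=G_{iv}\,\frac{\mathbb E_G[e^r\mid h'v]}{\mathbb E_G[e^r\mid h']}=(1+o(1))\,q^{G,j'+1}_{iv}.$$

All estimates are uniform, and proposition 3.2 follows. □

### B.5 PROOF OF THEOREM 3.1(ii)

Let $\nu_i^G$ be a point mass on a token attaining $\rho=\max_jG_{ij}/P^\star_{ij}$. Then

$$\varepsilon\le\sum_jG_{ij}\big(1-P^\star_{ij}/G_{ij}\big)_+\le1-1/\rho,$$

so $\log\rho>\varepsilon$. Thus (7) holds with $\gamma=\varepsilon$ and any sufficiently large $c$.

All entries of $P^\star$ are at most $\frac12$, so each row $i$ has a set of tokens $E_i$ of mass $\alpha_i\in[\frac14,\frac34]$. Define the transition matrices

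$$q^\pm_{ij}=P^\star_{ij}\big[1\pm\sqrt\varepsilon\,(\mathbf 1\{j\in E_i\}-\alpha_i)\big].$$

Since $x-\log(1+x)\le2x^2$ for $|x|\le\frac34$, we get $\mathrm{KL}(P^\star_i\|q^\pm_i)\le2\varepsilon\alpha_i(1-\alpha_i)<\varepsilon$. This gives (8). Also, $\mathrm{d_{TV}}(q^+_i,q^-_i)=2\sqrt\varepsilon\,\alpha_i(1-\alpha_i)\ge\frac38\sqrt\varepsilon$.

Choose each target $q^{G,l}$ independently and uniformly from $\{q^+,q^-\}$. By (c), a pair $G\ne G'$ satisfies

$$S_r(t)\le\frac1B\sum_{j=0}^{B-1}\prod_{l=j+1}^{j+t}\Big(1-\tfrac38\sqrt\varepsilon\,\mathbf 1\{q^{G,l}\ne q^{G',l}\}\Big)+o(1).$$

By the ergodic theorem, the average tends to $(1-\frac3{16}\sqrt\varepsilon)^t$ almost surely, simultaneously for all pairs and all $t$. Fix one such realisation of the targets. □

## C PROOF OF THEOREM 4.1

### C.1 CONCENTRATION OF THE ROWS

Let $\bar W_i=V^{-1}\sum_jW_{ij}$, so that $VP_{ij}=W_{ij}/\bar W_i$. Put $\phi_i(s)=\log\big(V^{-1}\sum_j(VP_{ij})^s\big)$.

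For fixed $s\ge0$, both $\phi_i(s)$ and $\phi_i'(s)$ are continuous functions of the row averages of $W$, $W^s$ and $W^s\log W$. These variables have all moments. A fourth-moment bound in each row, followed by a union bound, gives for each $\eta>0$

$$\mathbb P\Big(\max_i\big(|\phi_i(s)-\phi(s)|+|\phi_i'(s)-\phi'(s)|\big)>\eta\Big)=O(1/V). \tag{C.1}$$

The same argument shows that $\sum_j\min(P_{ij},P'_{ij})\to\mathbb E\min(W,W')$ in probability, uniformly in $i$. This gives the limit of $S_0(t)$ stated in section 4.1.

The function φ is strictly convex, with $\phi(0)=\phi(1)=0$. Since $W$ is unbounded, $\phi'(s)\to\infty$. Put $\psi(s)=(s-1)\phi'(s)-\phi(s)$. Then $\psi(1)=0$, ψ is strictly increasing on $[1,\infty)$, and convexity gives $\psi(s)\ge\phi'(s)-\phi(2)\to\infty$. The function minimised in (10) has derivative $(\psi(s)-\kappa)/(s-1)^2$. Its unique minimiser $s_\star$ therefore satisfies

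$$\psi(s_\star)=\kappa,\qquad \Delta_\star=\phi'(s_\star)-\phi'(0). \tag{C.2}$$

Finally, $\mathbb E(M_{11}+1)^{-1}\le1/\lambda$, so Jensen's inequality gives

$$0\le-\mathbb E\log(VP_{ij})\le-\phi'(0)\le\log\mathbb EW^{-1}\le1/\lambda. \tag{C.3}$$

### C.2 THE BOUND FOR ALL REWARDS

Fix $s>1$. The Donsker–Varadhan inequality, $\mathbb E_\mu g\le\mathrm{KL}(\mu\|P)+\log\mathbb E_Pe^g$, yields

$$(s-1)\,\mathbb E_{P_r}\log\frac P{P^\star}\le\mathrm{KL}(P_r\|P)+\log\mathbb E_{P^\star}\Big(\frac P{P^\star}\Big)^s\le\mathrm{KL}(P_r\|P)+N\max_i\phi_i(s).$$

The law $P_r^\star$ does not depend on the training data. By (C.3), the last term of (6) thus has expectation at most $-N\phi'(0)$. Hence, for every response length,

$$\Delta_r\le\frac{\kappa_r+\mathbb E\max_i\phi_i(s)}{s-1}-\phi'(0).$$

Since $\phi_i(s)\le s\log V$ always, (C.1) gives $\limsup\mathbb E\max_i\phi_i(s)\le\phi(s)$. Taking $s=s_\star$ and applying theorem 2.1 proves (i).

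### C.3 ATTAINING THE BOUND

**Parameters.** First let $0\le\delta<d(\Delta_\star)$, and choose $z\in[0,1)$ with $\delta_z=\delta$. By (A.5) and monotonicity of $d$, we have $\Delta_z<\Delta_\star$. By (C.2), we can choose $s\in(1,s_\star)$ close to $s_\star$, and then $\gamma,c>0$, such that

$$\gamma<\phi'(s),\qquad c>s\phi'(s)-\phi(s),\qquad c-\gamma<\kappa,\qquad \Delta_z<\gamma-\phi'(0). \tag{C.4}$$

**The hypotheses of proposition 3.2.** For a possible value $G$ of $P$, let $\nu^G_{ij}=G_{ij}^s/\sum_kG_{ik}^s$. With $\phi_i$ computed from $G$,

$$\sum_j\nu^G_{ij}\log(VG_{ij})=\phi_i'(s),\qquad \mathrm{KL}(\nu^G_i\|P^\star_i)=s\phi_i'(s)-\phi_i(s),\qquad \mathrm{KL}(P^\star_i\|G_i)=-\phi_i'(0).$$

Let $\mu$ be the probability vector with $\mu_k\propto1/(1+z(2k/V-1))$ for $k\in[V]$. By convergence of Riemann sums,

$$\mathrm{KL}(P^\star_i\|\mu)\to\Delta_z,\qquad \beta_V:=\frac1V\sum_{k,k'}\min(\mu_k,\mu_{k'})\to1-\delta.$$

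Let all rows of $q^{G,l}$ equal one uniformly random permutation of μ, drawn independently for each $(G,l)$. By (C.1) and (C.4), conditions (7) and (8) hold for $G=P$ with probability $1-O(1/V)$. As $P$ takes countably many values, there is a finite set $\mathcal G$ of such matrices with $\mathbb P(P\notin\mathcal G)=O(1/V)$.

**Survival.** For $G\ne G'$, the overlaps $\sum_v\min(q^{G,l}_{iv},q^{G',l}_{iv})$ do not depend on $i$. They are i.i.d. in $l$, with mean $\beta_V$. By the ergodic theorem, products of $t$ consecutive overlaps average to $\beta_V^t$ almost surely. Fix a realisation of the targets for which this holds for all pairs and all $t$.

Apply proposition 3.2. We can choose $B=B(V)\ge V$ so large that:

- $\mathrm{d_{TV}}(P_r^\star,P^\star)\le1/V$;
- $N^{-1}\mathrm{KL}(G_r\|G)\le c-\gamma+1/V$ for each $G\in\mathcal G$;
- each distinct pair in $\mathcal G$ has survival probability within $1/V$ of $\beta_V^t$ for all $t\le V$.

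The equality $P=P'$ requires the events $\{M_{i1}>M_{i2}\}$ and $\{M'_{i1}>M'_{i2}\}$ to agree in each of $V$ independent rows. Its probability tends to zero. Hence $S_r(t)\to(1-\delta)^t$.

**Cost.** For every realisation of $P$,

$$N^{-1}\mathrm{KL}(P_r\|P)\le\max_{i,j}\log(1/P_{ij})\le\log\Big(V+\sum_{i,j}M_{ij}\Big).$$

The right side has second moment $O(\log^2V)$. By Cauchy–Schwarz, the event $P\notin\mathcal G$ contributes $O(V^{-1/2}\log V)$ to $\kappa_r$. So $\kappa_r\le c-\gamma+o(1)$, and the sequence is admissible.

A diagonal argument along $\delta\uparrow d(\Delta_\star)$ gives the endpoint. This proves (ii).

### C.4 THE LIMIT OF LARGE λ

Parts (i) and (ii) give

$$\frac1{e^{\omega(\Delta_\star)}-1}\le L_{\min}\le\frac1{d(\Delta_\star)}-1. \tag{C.5}$$

As $\lambda\to\infty$, $\sqrt\lambda\log W$ converges in law to a standard Gaussian. For fixed $\tau>0$, the quantity $\mathbb EW^{2\tau\sqrt\lambda}\le\mathbb Ee^{2\tau\sqrt\lambda(W-1)}$ stays bounded. Uniform integrability then gives $\phi(\tau\sqrt\lambda)\to\tau^2/2$.

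By convexity the derivatives converge too. Thus $\sqrt\lambda\,\phi'(\tau\sqrt\lambda)\to\tau$ and $\psi(\tau\sqrt\lambda)\to\tau^2/2$. Since ψ and $\phi'$ are increasing, (C.2) gives $s_\star\sim\sqrt{2\kappa\lambda}$ and $\phi'(s_\star)\sim\sqrt{2\kappa/\lambda}$. With (C.3), we obtain $\Delta_\star\sim\sqrt{2\kappa/\lambda}$.

Both sides of (C.5) are therefore asymptotic to $\sqrt{3/(2\Delta_\star)}\sim(9\lambda/8\kappa)^{1/4}$. This proves (iii). □

## D PROOF OF PROPOSITION 4.2

### D.1 REWARDS WITH LITTLE REPETITION

Let $M\sim\mathrm{Pois}(\lambda)$. The moment $\mathbb EM^{k+1}$ is the sum of $\lambda^{\#\text{blocks}}$ over partitions of $k+1$ points. This is at most the sum of $\lambda^{\#\text{cycles}}$ over their permutations, which equals $\lambda(\lambda+1)\cdots(\lambda+k)$. Hence

$$\mathbb E(M+1)^k=\lambda^{-1}\mathbb EM^{k+1}\le\lambda^ke^{k(k+1)/(2\lambda)}.$$

For a row total $X\sim\mathrm{Pois}(\lambda V)$ and $k\le V$,

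$$\mathbb E(X+V)^{-k}\le\mathbb E\frac1{(X+1)\cdots(X+k)}\le(\lambda V)^{-k}.$$

Let $x$ be a response of finite reward, with transition counts $k_{ij}\le m$. By (9), each row contributes to $P(x)$ the product of an increasing and a decreasing function of its independent counts. By Harris's inequality, the expectation of this product is at most the product of the expectations. The rows are independent, so

$$\mathbb E\frac{P(x)}{P^\star(x)}\le\exp\sum_{i,j}\frac{k_{ij}(k_{ij}+1)}{2\lambda}\le e^{N(m+1)/(2\lambda)}.$$

Now use the identity $\mathrm{KL}(P_r^\star\|P_r)=\log\mathbb E_{P_r^\star}[P/P^\star]+\mathbb E_{P_r^\star}\log(P^\star/P)$. By Jensen's inequality, the first term has expectation at most $N(m+1)/(2\lambda)$. By (C.3), the second has expectation at most $N/\lambda$. This proves (i).

### D.2 THE MAJORITY VERIFIER

No transition can occur more than $2m+1$ times, so (i) gives $\Delta_r\le(m+2)/\lambda$. The upper bound in (ii) follows from theorem 2.1.

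For the lower bound, fix $m$ and λ and let $V\to\infty$. In probability, uniformly in $i$ and in $v,\sigma\in\{\pm1\}$,

$$\sum_{j:u_j=v}P_{ij}\to\tfrac12,\qquad \sum_{j:u_j=v}P_{ij}\,VP_{ja_\sigma}\to\tfrac12.$$

Both limits follow as in section C.1. For the second, the products $W_{ij}W_{ja_\sigma}$ with $j\notin\{i,a_\sigma\}$ are i.i.d. with mean one. The two omitted terms are negligible because $\max_{i,j}W_{ij}=O_{\mathbb P}(\log V)$.

Consider a history of length $j<m$, and prescribe the remaining votes. By these limits, the probability under $P$ of casting those votes and being accepted is

$$(1+o_{\mathbb P}(1))\,2^{-(m-j)}\,V^{-m-1}\,W_{a_\sigma a_\sigma}^m,$$

uniformly in the history and the votes. The last factor is proportional to $1+\theta\sigma$, where

$$\theta=\tanh\Big(\frac m2\log\frac{W_{a_+a_+}}{W_{a_-a_-}}\Big).$$

Let $\bar\sigma$ be the mean of σ, and ι the probability that the next vote is decisive, when all remaining votes are fair. Under $P_r$, the next vote is $+1$ with probability

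$$\frac12+\frac{\iota\,\theta}{2(1+\theta\bar\sigma)}+o_{\mathbb P}(1).$$

Let $\theta'$ be the analogue of θ for $P'$. The two next-token laws are then at total variation distance at least

$$\frac{\iota\,|\theta-\theta'|}{2(1+\theta\bar\sigma)(1+\theta'\bar\sigma)}-o_{\mathbb P}(1)\ge\frac{\iota\,|\theta-\theta'|}8-o_{\mathbb P}(1). \tag{D.1}$$

Under $P_r^\star$ the votes are fair and independent. By Chebyshev's inequality, with probability at least $\frac18$ the prompt has length at most $m/2$ and a vote margin of at most $\sqrt m$. During the next $t\le\sqrt m$ steps, the margin stays at most $2\sqrt m$. For $m_0$ large, at least $m/4$ other votes remain at each of these steps. The local central limit theorem gives $\iota\ge c_1/\sqrt m$ throughout, for an absolute constant $c_1\in(0,1]$.

As $\lambda\to\infty$, $\sqrt\lambda\log(W_{a_+a_+}/W_{a_-a_-})$ converges in law to $\mathcal N(0,2)$. Since $\lambda\ge m_0^2$, for $m_0$ large this variable exceeds one with probability at least $\frac15$. In that case $\theta\ge\tanh(m/(2\sqrt\lambda))\ge m/(4\sqrt\lambda)$. By symmetry, $\theta'\le0$ with probability at least $\frac12$.

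The events concerning the prompt, θ and $\theta'$ are independent. On their intersection, (D.1) bounds the disagreement probability at each of the $t$ steps below by $\xi-o_{\mathbb P}(1)$, where $\xi=c_1\sqrt{m/\lambda}/32$. Since $t\xi\le1$,

$$\liminf_{V\to\infty}\big(1-S_r(t)\big)\ge\frac{1-(1-\xi)^t}{80}\ge\frac{t\xi}{160}.$$

This proves (ii). □
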